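# Three Regimes of Structure-Agnostic Estimation for Linear Functionals of Generalized Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a linear functional of a generalized regression, given black-box estimates of the regression and of its debiasing weight with root-mean-square errors $\epsilon_\gamma$ and $\epsilon_\alpha$. Jin and Syrgkanis (2025) identified two regimes and proved that first-order debiasing is rate-optimal in both. Their theorems assume that the nuisances are local in a covariate and exactly invariant along certain lines. We dispense with both hypotheses. Under covariate shift and mild regularity conditions there are exactly three regimes, distinguished by an algebraic property of the score. The new regime has rate $N^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$, and in it first-order debiasing can be polynomially suboptimal. Without covariate shift, we find the rate for general non-local functionals of means, log-odds, quantiles and expectiles. For least squares we also find the exact constant of the product term.

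## 1 Introduction

Suppose that we observe $N$ independent copies of $(Z,W)$ from a training law $P$ and, independently, $N$ copies of $Z$ from a target law $Q$. The parameter of interest is

$$\chi(P,Q)=\mathbb E_Q[m(Z,\gamma)],\qquad\text{where}\quad \mathbb E_P[\rho(W,\gamma(Z))\mid Z]=0. \tag{1}$$

Here $\rho$ is a known score and $m(z,\cdot)$ is a known linear map.

**Example 1.1 (Average treatment effect, ATE).** Take $Z=(D,X)$, $Q=P_Z$ and $m((d,x),h)=h(1,x)-h(0,x)$. The outcome regression may be fitted with the least-squares score $y-g$ or with the Poisson score $y/g-1$.

**Example 1.2 (Average log-odds).** Take the ordinary logistic score $y-\Lambda(g)$, with $\Lambda(g)=(1+e^{-g})^{-1}$. Let $m(z,h)$ be the average of $h$ over a known reference population.

**Example 1.3 (A non-local policy effect).** Let $Z$ take values on the circle $\mathbb R/\mathbb Z$. Take $Q=P_Z$ and $m(z,h)=h(z+\vartheta)-h(z)$, with $\vartheta$ irrational.

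Double/debiased machine learning (DML) estimates (1) with the help of a second nuisance $\alpha=\nu/c$ (Chernozhukov et al., 2018, 2021, 2023). Here $\nu$ is the Riesz representer of the functional, and $-c$ is the derivative of the conditional mean score at its root. The structure-agnostic framework of Balakrishnan et al. (2023) asks for the best accuracy when fixed first-stage estimates are known only to satisfy

$$\|\gamma-\hat\gamma\|_{P_Z,2}\le\epsilon_\gamma,\qquad \|\alpha-\hat\alpha\|_{P_Z,2}\le\epsilon_\alpha. \tag{2}$$

Jin and Syrgkanis (2024) answered this question for treatment effects. The closest work to ours is Jin and Syrgkanis (2025, Theorems 6.1 and 6.2), cited below as JS. They prove the lower bound $N^{-1/2}+\epsilon_\gamma\epsilon_\alpha$ for affine scores, with an additional $\epsilon_\gamma^2$ under a curvature condition. DML attains both rates. These theorems require

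- a nondegenerate slicing covariate, such that the nuisances on each slice depend only on the law on that slice;
- straight lines of distributions along which $\gamma$, respectively $\alpha$, is exactly constant;
- nonvanishing second derivatives of $\chi$ in these directions.

The conditions must be checked problem by problem. They fail for the Poisson score in Example 1.1, and in Examples 1.2 and 1.3. It has therefore been unclear whether the two regimes are the only ones.

**Contributions and main message.** We replace these conditions by a classification.

- Under covariate shift, the rate falls into exactly one of three regimes (Theorem 6.1). The intermediate regime is new. In it, a simple estimator can beat DML by a power of $N$.
- Without covariate shift, we allow any functional that is bounded on $L^1$ (Theorem 6.2). For least squares, the product term is unavoidable if and only if $m$ is not multiplication by a known function.
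- For least squares, the risk equals $\epsilon_\gamma\epsilon_\alpha+O(N^{-1/2})$, with leading constant one, unless a certain operator is compact. In the compact case we find the limiting constant under density bounds, and DML does not attain it (Theorem 6.3).

JS also allow restricted models and other couplings of $P$ and $Q$, provided their conditions can be verified. We do not treat those.

Other improvements on the DML rate use more information than (2). This information can be smoothness (Robins et al., 2008; Bonvini et al., 2024), independent treatment noise (Jin et al., 2025), or a split of the first-stage error into approximation and stochastic parts (Gu et al., 2026; Gu, 2026; Hu and Simchi-Levi, 2026). Liu et al. (2026) show that DML can be asymptotically inadmissible for quadratic functionals while remaining rate-optimal. Rotnitzky et al. (2021) and Ying (2024) study when an influence function is doubly robust, the latter through convexity of nuisance level sets.

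**Technical contributions.** The main new notion is that of a *pivot* of a score. A pivot yields an estimator that needs only $\hat\alpha$. The absence of a pivot yields, by linear algebra, a finite certificate from which we build indistinguishable alternatives. For non-local functionals we use a compactness dichotomy in place of slicing.

### 1.1 Notation

We write $(Z_i,W_i)$ for the training sample and $Z_i'$ for the target sample. For a class $\mathcal U$ of pairs $(P,Q)$ and $\xi\in(0,1)$, the minimax risk $\mathfrak M_{N,\xi}(\mathcal U)$ is the infimum over estimators of the supremum over $\mathcal U$ of the $(1-\xi)$-quantile of $|\hat\chi-\chi|$. Constants $C$, and those implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$, never depend on $N,\epsilon_\gamma,\epsilon_\alpha$. They may depend on $\xi$, the model, the functional and the first-stage estimates.

## 2 Overview of the results

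### 2.1 The classification in brief

For a conditional law $\pi$ of $W$, let $\gamma(\pi)$ be the root of the mean score and let $-c(\pi)$ be its derivative there. Call $k\in\mathbb R$ a pivot if $c(\pi)\{\gamma(\pi)-k\}$ is an affine function of $\pi$.

**Theorem 2.1 (Informal).** *Either every real number is a pivot, or exactly one is, or none is. Under covariate shift, and apart from explicitly described exceptional first-stage estimates, the corresponding minimax rates are $N^{-1/2}+\epsilon_\gamma\epsilon_\alpha$ plus*

$$0,\qquad \min\{\epsilon_\gamma^2,\epsilon_\alpha\},\qquad \epsilon_\gamma^2 .$$

### 2.2 Why invariant lines do not suffice

For a non-affine score, the set of laws with $\alpha=\hat\alpha$ is usually curved. An average of laws in this set then leaves it, and the data can detect the departure. For some scores this information removes the curvature bias of DML entirely. For others it does not, even when the set contains no line segment. Perturbations along straight lines cannot tell these cases apart. We instead make changes of order one on a set of covariates of probability of order $\epsilon_\gamma^2$, which probes the whole level set.

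## 3 A third regime: the ATE case

Let $D$ and $Y$ be binary, and write $e_d(x)=P(D=d\mid X=x)$ and $\gamma_d(x)=\mathbb E[Y\mid D=d,X=x]$. For the Poisson score, $c=1/\gamma$, so

$$\alpha(d,x)=(2d-1)\frac{\gamma_d(x)}{e_d(x)},\qquad \mathbb E_P[\alpha(D,X)]=\mathbb E_P[\gamma_1(X)-\gamma_0(X)].$$

The sample mean of $\hat\alpha$ therefore estimates the ATE with bias at most $\epsilon_\alpha$, whatever the value of $\epsilon_\gamma$.

Fix $b\in(0,1/4)$ and a law $\hat P$ under which $X$ is non-atomic and $\hat e_d,\hat\gamma_d\in[2b,1-2b]$. Let $\hat\gamma,\hat\alpha$ be its nuisances. Let $\mathcal U$ consist of the laws that satisfy (2), have $\gamma_d\in(b,1-b)$, and have $P_Z$ equivalent to $\hat P_Z$, with $Q=P_Z$.

**Theorem 3.1 (ATE with the Poisson score).** *Suppose that $\hat\gamma_1/\hat e_1^2\ne\hat\gamma_0/\hat e_0^2$ with positive probability. For $N^{-1/2}\le\epsilon_\gamma,\epsilon_\alpha\le1$,*

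$$\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\min\{\epsilon_\gamma^2,\epsilon_\alpha\}.$$

*The worst-case bias of DML over $\mathcal U$ is $\gtrsim\epsilon_\gamma^2$.*

The proof is in Appendix G. With $\epsilon_\gamma=N^{-1/8}$ and $\epsilon_\alpha=N^{-1/2}$, the minimax rate is $N^{-1/2}$, while DML has worst-case error of order $N^{-1/4}$.

## 4 General error rates of two estimators

We first specify the conditional laws and the score. Let $\mu_W$ be a finite measure on $\mathcal W$. Let $\mathbb B$ be a separable Banach space of bounded measurable functions on $\mathcal W$ whose norm dominates the supremum norm. Write $\mathbf 1(f)=\int f\,d\mu_W$. For binary outcomes one can take $\mathbb B=\mathbb R^2$, and for quantiles $\mathbb B=C^1[0,1]$.

**Assumption 4.1 (Conditional laws).** The conditional densities of $W$ range over a bounded, convex, relatively open subset $\Pi$ of $\{f\in\mathbb B:\mathbf 1(f)=1\}$. The elements of $\Pi$ have a common positive lower bound.

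**Assumption 4.2 (Score).** The score is bounded and measurable on $\mathcal W\times I$, where $I$ is a bounded open interval. Put $F_g(f)=\int\rho(w,g)f(w)\,d\mu_W(w)$.

1. The map $g\mapsto F_g\in\mathbb B^*$ has a Lipschitz derivative $F'_g$.
2. There is $\underline c>0$ with $F'_g(\pi)\le-\underline c$ for all $g\in I$ and $\pi\in\Pi$.
3. For each $\pi\in\Pi$, the equation $F_g(\pi)=0$ has a root $\gamma(\pi)\in I$. Every point of $I$ is such a root.

Only the mean score has to be smooth. The *slope* is $c(\pi)=-F'_{\gamma(\pi)}(\pi)$, which is $-\nu_\rho$ in the notation of JS. We call the score *affine* if $g\mapsto F_g$ is affine.

The map $h\mapsto m(\cdot,h)$ is any linear map from bounded Borel functions to bounded Borel functions. We consider pairs $(P,Q)$ whose conditional densities $\pi_z$ lie in $\Pi$ and which have a representer $\nu\in L^2(P_Z)$, meaning that $\mathbb E_Q[m(Z,h)]=\mathbb E_P[\nu h]$ for all bounded $h$. The nuisances are $\gamma(z)=\gamma(\pi_z)$ and $\alpha(z)=\nu(z)/c(\pi_z)$.

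**Definition 4.1 (Pivot).** A real number $k$ is a *pivot* if $\pi\mapsto c(\pi)\{\gamma(\pi)-k\}$ is the restriction to $\Pi$ of a linear functional on $\mathbb B$. The set of pivots is denoted by $\mathcal K$.

Define the curvature remainder

$$\Theta(g,\pi)=F_g(\pi)-c(\pi)\{\gamma(\pi)-g\}.$$

Taylor's theorem gives $|\Theta(g,\pi)|\le C\{\gamma(\pi)-g\}^2$.

**Proposition 4.1 (Structure of pivots).** *Under Assumptions 4.1 and 4.2:*

1. *If $k\in\mathcal K$, some linear combination $\phi$ of two of the functions $\rho(\cdot,g)$ satisfies $\int\phi\pi\,d\mu_W=c(\pi)\{\gamma(\pi)-k\}$ on $\Pi$. Moreover, $\{F_g:g\in I\}$ spans a space of dimension two.*
2. *A point $k\in I$ is a pivot if and only if $\Theta(k,\cdot)\equiv0$.*
3. *The set $\mathcal K$ is empty, a single point, or $\mathbb R$. It equals $\mathbb R$ if and only if the score is affine.*

The DML estimator and, when a pivot exists, the *pivot estimator* are

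$$\hat\chi_{\rm DML}=\frac1N\sum_{i=1}^N\big\{m(Z_i',\hat\gamma)+\hat\alpha(Z_i)\rho(W_i,\hat\gamma(Z_i))\big\},\qquad \hat\chi_{\rm piv}=\frac1N\sum_{i=1}^N\big\{m(Z'_i,k)+\hat\alpha(Z_i)\phi(W_i)\big\}.$$

In $m(Z_i',k)$, the pivot is read as a constant function. Write $\Psi(P,Q)=\mathbb E\hat\chi_{\rm DML}$.

**Theorem 4.1 (Upper bounds).** *Let Assumptions 4.1 and 4.2 hold, let $\hat\gamma$ take values in $I$, and let $\hat\alpha$ be bounded. Both estimators have variance $O(1/N)$, and*

$$\Psi-\chi=\mathbb E_P\big[c(\pi_Z)(\hat\alpha-\alpha)(\gamma-\hat\gamma)\big]+\mathbb E_P\big[\hat\alpha\,\Theta(\hat\gamma,\pi_Z)\big], \tag{3}$$

$$\mathbb E\hat\chi_{\rm piv}-\chi=\mathbb E_P\big[c(\pi_Z)(\hat\alpha-\alpha)(\gamma-k)\big]. \tag{4}$$

*Under (2), the two biases are $O(\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2)$ and $O(\epsilon_\alpha)$ respectively.*

The DML bound is standard; see JS, Theorem 4.1. Both results of this section are proved in Appendix C.

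## 5 The structure-agnostic framework

### 5.1 Models and uncertainty sets

Let $\mathcal Z$ be a standard Borel space with a non-atomic probability measure $\mu$. A training law has density $p(z)\pi_z(w)$ with respect to $\mu\otimes\mu_W$, where $p>0$ and $z\mapsto\pi_z\in\Pi$ is Borel. The *shift model* contains all pairs $(P,Q)$ that have a representer. The *no-shift model* contains those with $Q=P_Z$.

Following JS, we take $\hat\gamma$ and $\hat\alpha$ to be the nuisances of an anchor pair $(\hat P,\hat Q)$ in the model. Hats denote quantities at the anchor, so that $\hat c(z)=c(\hat\pi_z)$ and $\hat\nu=\hat\alpha\hat c$. The uncertainty set $\mathcal U=\mathcal U(\epsilon_\gamma,\epsilon_\alpha)$ consists of the pairs in the model that satisfy (2).

### 5.2 Technical assumptions

**Assumption 5.1 (Anchor).** We have $\hat P_Z=\mu$. The densities $\hat\pi_z$ stay a fixed positive distance from the relative boundary of $\Pi$. The representer $\hat\nu$ is bounded and not almost everywhere zero.

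In the shift model we add one condition.

**Assumption 5.2 (Non-extremal slope).** Either $c$ is constant on $\Pi$, or $\inf_\Pi c<\int\hat c\,d\mu<\sup_\Pi c$.

This fails only when a non-constant slope is maximal at almost every $\hat\pi_z$, or minimal at almost every $\hat\pi_z$. Section 7.1 shows that it cannot be dropped. In the no-shift model we use the following condition instead.

**Assumption 5.3 (Bounded functional).** The map $Mh=m(\cdot,h)$ satisfies $\|Mh\|_{L^1(\mu)}\le C\|h\|_{L^1(\mu)}$.

For the ATE this is overlap at the anchor. The adjoint $M^*$ acts on $L^\infty(\mu)$, and $\hat\nu=M^*1$. Define

$$Ts=M^*s-\hat\nu s .$$

If $p=1+s$ is bounded above and away from zero, then in the no-shift model

$$\nu=\frac{M^*p}{p}=\hat\nu+\frac{Ts}{p}. \tag{5}$$

We have $T1=0$. Also, $T=0$ exactly when $m(\cdot,h)=\hat\nu h$ almost everywhere for every $h$. We call $T$ *compact* if it maps the unit ball of $L^\infty(\mu)$ to a relatively compact subset of $L^2(\mu)$.

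**Definition 5.1 (Rich score).** A score is *rich* if both of the following hold.

1. The functionals $\mathbf 1,F_g,F'_g$ are linearly independent for every $g\in I$.
2. For every nonempty open interval $I'\subseteq I$, the set $\{\mathbf 1\}\cup\{F_g:g\in I'\}$ spans a space of dimension at least four.

## 6 Minimax rates: the general case

### 6.1 Main results

In Theorems 6.1 and 6.2 and Proposition 6.2, the level $\xi\in(0,1)$ is arbitrary. As in JS, the tolerances are not below the parametric scale: $c_{\min}N^{-1/2}\le\epsilon_\gamma,\epsilon_\alpha\le1$ for a fixed $c_{\min}>0$.

**Theorem 6.1 (Three regimes under covariate shift).** *In the shift model, let Assumptions 4.1, 4.2, 5.1 and 5.2 hold. Exactly one of the following cases occurs.*

*(I) The score is affine, or $\mathcal K=\{k\}$ and $\hat\nu(\hat\gamma-k)=0$ almost everywhere. Then*
$$\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha .$$

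*(II) $\mathcal K=\{k\}$ and $\hat\nu(\hat\gamma-k)$ is not almost everywhere zero. Then*
$$\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\min\{\epsilon_\gamma^2,\epsilon_\alpha\}.$$

*(III) $\mathcal K$ is empty. Then*
$$\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2 .$$

*The rate is attained by the pivot estimator in case (II) when $\epsilon_\alpha<\epsilon_\gamma^2$, and by DML otherwise. The lower bounds hold even if $Q=\hat Q$ is known.*

Thus the invariance hypothesis of JS is not necessary for their conclusions, but it also cannot simply be deleted.

**Theorem 6.2 (Non-local functionals without shift).** *In the no-shift model, let Assumptions 4.1, 4.2, 5.1 and 5.3 hold.*

*(a) If $T\neq0$ and $\epsilon_\gamma\le\epsilon_\alpha$, then $\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha$ for every score.*

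*(b) If the slope is constant, then*
$$\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+1\{T\ne0\}\,\epsilon_\gamma\epsilon_\alpha+1\{\text{the score is not affine}\}\,\epsilon_\gamma^2 .$$

*(c) If the score is rich, then $\mathfrak M_{N,\xi}(\mathcal U)\asymp N^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2$, even if $P_Z=\mu$ is known.*

For $r\in(0,1)$, let $\mathcal U_r$ be the part of $\mathcal U$ on which $|p-1|\le r$.

**Theorem 6.3 (Exact constants for least squares).** *Let $\rho(y,g)=y-g$ and $\xi<1/2$. Let Assumptions 4.1, 4.2 and 5.1 hold, together with Assumption 5.3 in the no-shift model. For each $r\in(0,1)$ there are $\epsilon_0,C>0$ such that the following hold for $0<\epsilon_\gamma,\epsilon_\alpha\le\epsilon_0$.*

*(a) In the shift model, and in the no-shift model with $T$ not compact, for every $N$,*
$$\epsilon_\gamma\epsilon_\alpha\le\mathfrak M_{N,\xi}(\mathcal U_r)\le\mathfrak M_{N,\xi}(\mathcal U)\le\epsilon_\gamma\epsilon_\alpha+CN^{-1/2}.$$

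*(b) In the no-shift model with $T$ compact and nonzero,*
$$(r-C\epsilon_\alpha)\,\epsilon_\gamma\epsilon_\alpha\le\lim_{N\to\infty}\mathfrak M_{N,\xi}(\mathcal U_r)\le r\,\epsilon_\gamma\epsilon_\alpha ,$$
*whereas the worst-case bias of DML over $\mathcal U_r$ equals $\epsilon_\gamma\epsilon_\alpha$.*

The gain over DML in regime (II) requires knowing that $\hat\alpha$ is much more accurate than $\hat\gamma$. The data cannot supply this knowledge.

**Proposition 6.1 (No adaptation in regime (II)).** *In the setting of Theorem 6.1, suppose that $\mathcal K=\{k\}$ and that $\hat\nu(\hat\gamma-k)$ is not almost everywhere constant. Let $\xi<1/2$. For all sufficiently small $\epsilon$, all $\epsilon_\alpha>0$ and all $N$, the worst-case bias of DML over $\mathcal U(\epsilon,\epsilon_\alpha)$ is $\gtrsim\epsilon^2$, and*

$$\mathfrak M_{N,\xi}\big(\mathcal U(\epsilon,\epsilon_\alpha)\cup\mathcal U(\epsilon^2,\epsilon^2)\big)\gtrsim\epsilon^2 .$$

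For $\epsilon=N^{-1/8}$ and $\epsilon_\alpha=N^{-1/2}$, each of the two classes has rate $N^{-1/2}$, but their union has rate $N^{-1/4}$.

So far the score has not depended on $z$, as in all the examples of JS. The lower bounds do not need this restriction.

**Proposition 6.2 (Covariate-dependent scores).** *In the shift model, let Assumptions 4.1 and 5.1 hold. Let a jointly measurable score $\rho(z,w,g)$ satisfy Assumption 4.2 for each $z$, with uniform constants, on intervals with bounded Borel endpoints and lengths bounded below. Write $c_z$ and $\mathcal K_z$ for its slope and pivot set. Suppose that every $c_z$ is constant, or that $\int\hat c(z)/c_z(\pi_z)\,d\mu$ takes values on both sides of one as the Borel map $z\mapsto\pi_z\in\Pi$ varies.*

*Rate (I) holds if $\hat\gamma(z)\in\mathcal K_z$ almost everywhere on $\{\hat\nu\ne0\}$. Rate (III) holds if $\mathcal K_z$ is empty on a non-null subset of $\{\hat\nu\ne0\}$. Otherwise rate (II) is a lower bound, and it is attained whenever $k(z)$ and $\phi(z,w)$ can be chosen bounded and measurable.*

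### 6.2 Proof overview

**Weak limits.** If uniformly bounded densities converge weakly, then for every fixed $N$ the probability of each event in the sample converges. Sequences with the same weak limit therefore cannot be told apart. This principle is classical; see Le Cam and Schwartz (1960), Ermakov (2023), and the related argument of Robins and Ritov (1997). We produce such sequences by finely interleaving several laws across the covariate space, in the spirit of Dvoretzky et al. (1951).

**Certificates.** If no pivot exists, there are two finite mixtures of slope-normalized densities with the same average density and different average roots. This is a finite form of the moment-matching duality of Lepski et al. (1999). Using these mixtures on a fraction of order $\epsilon_\gamma^2$ of the covariates moves $\chi$ and leaves $\alpha$ unchanged. With one pivot, the two mixtures have different total weights. Repairing the difference moves $\alpha$ by the same order as $\chi$, which explains the term $\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$.

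**Non-local functionals.** We keep the two-step perturbation of JS, whose first step fixes $\gamma$, but choose its directions differently. If $T$ is not compact, a weakly null change of the covariate density moves $\alpha$ by an undetectable amount of the required size. If $T$ is compact, a large oscillation of that density barely moves $\alpha$. We use such an oscillation to hide a change in $\gamma$.

## 7 Instantiating the rates

### 7.1 Generalized linear scores

Consider $\rho(y,g)=\omega(g)\{y-H(g)\}$, with $\Pi$ and $I$ chosen so that Assumption 4.2 holds. Here $H(\gamma(\pi))$ is the mean of $\pi$, and the slope is $\omega H'$. Hence $k$ is a pivot if and only if

$$(g-k)\,\omega(g)H'(g)\in\operatorname{span}\{1,H(g)\}\quad\text{as functions on }I.$$

In the rows of regime (II) below, $I$ is a positive interval bounded away from zero.

| Regression | Score | Slope | Pivots | Regime under shift |
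|---|---|---|---|---|
| Least squares | $y-g$ | $1$ | $\mathbb R$ | I |
| Poisson, identity link | $y/g-1$ | $1/g$ | $\{0\}$ | II |
| Exponential rate | $1/g-y$ | $1/g^2$ | $\{0\}$ | II |
| Power link, $0<a\ne1$ | $y-g^a$ | $ag^{a-1}$ | $\{0\}$ | II |
| Poisson, log link | $y-e^g$ | $e^g$ | none | III |
| Logistic | $y-\Lambda(g)$ | $\Lambda'(g)$ | none | III |
| Normalized logistic (JS) | $\{y-\Lambda(g)\}/\Lambda'(g)$ | $1$ | none | III |

In Example 1.2, $\alpha(z)$ is a known multiple of $1/f_0+1/f_1$, where $f_y$ is the training density at $(z,y)$. The level sets of this function contain no segment, so the invariant line required by JS does not exist. Theorem 6.1 nevertheless gives rate (III).

In the table, Assumption 5.2 excludes only the logistic anchor $\hat\gamma\equiv0$. Rate (III) can indeed fail there. Take $m(z,h)=h(z)$ and $\hat Q=\mu$, so that $\hat\alpha\equiv4$. Every pair has $\mathbb E_P[\alpha c]=1$, so $\mathbb E_P[1-4c]=\mathbb E_P[(\alpha-4)c]\le\epsilon_\alpha/4$. Since $1-4\Lambda'(g)\asymp g^2$ on $I$, the bias (3) is $O(\epsilon_\alpha)$.

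### 7.2 Quantiles and expectiles

Take $\mathbb B=C^1[0,1]$. The quantile score $q-1\{y\le g\}$ has $F'_g(f)=-f(g)$. The expectile score $|q-1\{y\le g\}|(y-g)$, with $q\neq1/2$, has $F'_g(f)=-\int|q-1\{y\le g\}|f(y)\,dy$. In both cases $\mathbf 1,F_g,F_g'$ are independent. Jumps or kinks at distinct locations are also independent, so both scores are rich. By Proposition 4.1 they have no pivot, and Assumption 5.2 holds because the slope of a rich score has no extremum on $\Pi$. Rate (III) therefore holds in both models, for every functional we allow.

### 7.3 Policy effects

With least squares, Theorem 6.2(b) gives the product rate for every functional satisfying our assumptions that is not a multiplication operator. This includes Example 1.3 whenever the anchor has a non-constant Lebesgue density bounded above and away from zero. In that example $\nu(z)$ depends on the density at both $z$ and $z-\vartheta$. A slicing covariate would have to be invariant under an irrational rotation, and hence constant.

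If $M$ commutes with multiplication by functions of a non-atomic covariate $X$, then a nonzero $T$ is never compact. Indeed, $T(\sigma s)=\sigma Ts$ for rapidly oscillating signs $\sigma(X)$. Theorem 6.3(a) thus gives constant one for the ATE and for policies that change only the treatment.

For a compact example, take $m(z,h)=h(z)+\int G(z,z')h(z')\,d\mu(z')$, where $G$ is bounded, nonzero, and satisfies $\int G(z,z')\,d\mu(z)=0$. Then $\hat\nu=1$ and $T$ is Hilbert–Schmidt. On $\mathcal U_r$, for large $N$, DML loses a factor of about $1/r$.

## 8 Conclusion

Under covariate shift, the pivots of the score determine the structure-agnostic rate, and there are three regimes. Slicing covariates and invariant lines are not needed, and first-order debiasing is not always optimal in rate or in constant.

The classification without shift is incomplete. When $\epsilon_\alpha<\epsilon_\gamma$ or $T=0$, Theorem 6.2 does not cover scores that have a varying slope and are not rich. Theorem 3.1 shows that the intermediate rate occurs among them. We also leave open the exact constants for non-affine scores.

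## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.
- Chernozhukov, V., Newey, W., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.
- Chernozhukov, V., Newey, M., Newey, W., Singh, R. and Syrgkanis, V. (2023). Automatic debiased machine learning for covariate shifts. arXiv:2307.04527.
- Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22.
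- Ermakov, M. (2023). On uniformly consistent tests. arXiv:2303.00680.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
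- Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* 31.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.
- Osband, K. (1985). *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.
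- Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108.
- Ying, A. (2024). Deepening the understanding of double robustness geometrically. arXiv:2404.13960.

# Appendix

Integrals without a stated measure are over $\mathcal Z$ with respect to $\mu$. The letter $\eta$ denotes a sufficiently small constant, and the constants $C$ and $O(\cdot)$ do not depend on it. The index $n$ tends to infinity with $N,\epsilon_\gamma,\epsilon_\alpha$ fixed.

## A The method of weak limits

We use sequences $(P_n,Q_n)$ in which either $Q_n=\hat Q$ for all $n$ or $Q_n=P_{n,Z}$ for all $n$. Such a sequence *converges weakly* if the densities of $P_n$ are uniformly bounded and converge weak\* in $L^\infty(\mu\otimes\mu_W)$.

**Lemma A.1.** *(a) Suppose that $K$ sequences in a class $\mathcal V$ have the same weak limit, where $K(1-\xi)>1$. Suppose that $\chi$ converges along them to values $\chi_1,\dots,\chi_K$ at mutual distance at least $\Delta$. Then $\mathfrak M_{N,\xi}(\mathcal V)\ge\Delta/2$ for all $N$.*

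*(b) Suppose that for each $\theta\in[0,1]$ there is a sequence in $\mathcal V$, with a weak limit not depending on $\theta$, along which $\chi\to\chi_\theta$. If $\theta\mapsto\chi_\theta$ is continuous, then $\mathfrak M_{N,\xi}(\mathcal V)\ge(1-\xi)|\chi_1-\chi_0|/2$.*

*Proof.* The densities of the full data are uniformly bounded, and their integrals over measurable rectangles converge. Indicators of rectangles span a dense subspace of $L^1$. Hence the probability of every event converges to its probability under the common limit.

Suppose that an estimator has worst-case quantile below some $t<\Delta/2$. For large $n$, the event $\{|\hat\chi-\chi_j|\le t\}$ has probability at least $1-\xi$ along the $j$th sequence. The same then holds under the limit. These $K$ events are disjoint, which contradicts $K(1-\xi)>1$.

For (b), take $K=\lfloor1/(1-\xi)\rfloor+1$ equally spaced values from $\chi_0$ to $\chi_1$, and apply the intermediate value theorem and (a). ∎

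Since $\mu$ is non-atomic, there is a Borel function $U$ that is uniform on $[0,1)$ under $\mu$. Let $U_n$ be the fractional part of $nU$. Given Borel weights $t_0(z),\dots,t_J(z)\ge0$ with sum one, let $j_n(z)$ be the index $j$ for which $\sum_{i<j}t_i(z)\le U_n(z)<\sum_{i\le j}t_i(z)$.

**Lemma A.2 (Interleaving).** *For $G_0,\dots,G_J\in L^1(\mu)$, we have $\int G_{j_n(z)}(z)\,d\mu(z)\to\int\sum_jt_jG_j$.*

*Proof.* It suffices to show that $\int G\,1\{U_n<t\}\to\int Gt$ for integrable $G\ge0$ and Borel $t:\mathcal Z\to[0,1]$. For constant $t$, replace $G$ by $\mathbb E[G\mid U]$, viewed as an element of $L^1[0,1]$. The claim holds for indicators of intervals and extends by density. It follows for simple $t$ by linearity, and for general $t$ by uniform approximation from above and below. ∎

In particular, the signs $\sigma_n=1\{U_n<1/2\}-1\{U_n\ge1/2\}$ have mean zero and tend to zero weak\*.

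## B Technical lemmas

Let $\mathcal C=\{p\pi:p>0,\ \pi\in\Pi\}$, an open convex cone in $\mathbb B$. Extend the root and the slope by $\gamma(p\pi)=\gamma(\pi)$ and $c(p\pi)=p\,c(\pi)$. Then $c(f)=-F'_{\gamma(f)}(f)$ on $\mathcal C$.

**Lemma B.1.** *(a) The derivative of $\gamma$ at $f\in\mathcal C$ is $F_{\gamma(f)}/c(f)$. On the part of $\mathcal C$ where $\mathbf 1(f)$ lies in a given compact subinterval of $(0,\infty)$, this derivative and the functions $\gamma$, $c$, $1/c$ are bounded and Lipschitz.*

*(b) For each $g\in I$, the functionals $F_g$ and $F'_g$ are linearly independent.*

*(c) There is a bounded Borel map $z\mapsto\zeta_z\in\mathbb B$ with $\mathbf 1(\zeta_z)=0$ and $F_{\hat\gamma(z)}(\zeta_z)=\hat c(z)$.*

*Proof.* (a) The formula follows from the implicit function theorem. The stated set is convex and bounded, and $c$ is bounded below on it. Hence $\gamma$ is Lipschitz. The remaining claims follow because $F_g$ and $F'_g$ are bounded and Lipschitz in $g$.

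(b) We have $F_g(\pi)\ne0$ when $\gamma(\pi)\ne g$, and $F_g(\pi)=0\ne F'_g(\pi)$ when $\gamma(\pi)=g$.

(c) Fix two densities with roots $g_1<g_2$. Let $\pi^*_z$ be the one whose root is farther from $\hat\gamma(z)$, taking the first in case of a tie. Then $|F_{\hat\gamma(z)}(\pi_z^*)|\ge\underline c(g_2-g_1)/2$. Take $\zeta_z=\hat c(z)(\pi_z^*-\hat\pi_z)/F_{\hat\gamma(z)}(\pi^*_z)$. ∎

**Lemma B.2 (Certificates).** *Suppose that $\mathcal K$ is empty or equals $\{k\}$. There are $\pi_1,\dots,\pi_J\in\Pi$ and reals $\tau_1,\dots,\tau_J$ such that, with $\gamma_j=\gamma(\pi_j)$ and $c_j=c(\pi_j)$,*

$$\sum_j\tau_j\frac{\pi_j}{c_j}=0,\qquad \Big(\sum_j\tau_j,\ \sum_j\tau_j\gamma_j\Big)=\begin{cases}(0,1)&\text{if }\mathcal K=\emptyset,\\ (1,k)&\text{if }\mathcal K=\{k\}.\end{cases}$$

*Proof.* Let $\mathcal N$ be the vector space of finitely supported $a:\Pi\to\mathbb R$ with $\sum_\pi a(\pi)\pi=0$. A function on $\Pi$ extends linearly to $\mathbb B$ if and only if it is annihilated by $\mathcal N$. Define linear forms on $\mathcal N$ by

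$$A(a)=\sum_\pi a(\pi)c(\pi),\qquad B(a)=\sum_\pi a(\pi)c(\pi)\gamma(\pi).$$

Then $k$ is a pivot if and only if $B=kA$.

If there is no pivot, then $\ker A\not\subseteq\ker B$, so some $a$ has $(A(a),B(a))=(0,1)$. If there is exactly one, then $A\ne0$, so some $a$ has $(A(a),B(a))=(1,k)$. List the support of $a$ as $\pi_1,\dots,\pi_J$ and put $\tau_j=a(\pi_j)c_j$. ∎

We also use the following consequence of the Jankov–von Neumann theorem (Kechris, 1995, Theorems 18.1 and 21.10). Let $E$ be standard Borel and let $A\subseteq\mathcal Z\times E$ be Borel. Then the projection of $A$ on $\mathcal Z$ is $\mu$-measurable. Moreover, there is a Borel map with graph in $A$, defined on a Borel subset of the projection of the same measure.

## C Proofs of Proposition 4.1 and Theorem 4.1

**Proof of Proposition 4.1.** (1) Let $L$ be the linear functional in Definition 4.1. By homogeneity, $L=c(\gamma-k)$ on $\mathcal C$. Thus $L$ is bounded on an open set, and so is continuous.

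The functional $L+(g-k)F'_g$ vanishes on $\mathcal C\cap\ker F_g$, which is a nonempty relatively open subset of $\ker F_g$. As in Osband's principle (Osband, 1985), it follows that

$$L+(g-k)F'_g=\kappa(g)F_g \tag{6}$$

for a scalar $\kappa(g)$. This scalar is continuous in $g$, because $F_g\ne0$.

On a component of $I\setminus\{k\}$, let $e>0$ solve $e'=-e\kappa/(g-k)$. Then (6) gives $(eF_g)'=-eL/(g-k)$, and hence

$$e(g_2)F_{g_2}-e(g_1)F_{g_1}=-L\int_{g_1}^{g_2}\frac{e(g)}{g-k}\,dg .$$

The integral is nonzero for $g_1\ne g_2$. So $L$ is a combination of $F_{g_1}$ and $F_{g_2}$, which gives $\phi$.

The same formula shows that the $F_g$ span at most two dimensions on each component. If there are two components, both spans contain $F_k$ and $F'_k$ by continuity. By Lemma B.1(b), they coincide. In either case the dimension is exactly two, again by Lemma B.1(b).

(2) If $\Theta(k,\cdot)\equiv0$, take $L=F_k$. Conversely, (6) at $g=k$ gives $L=\kappa(k)F_k$. We also have $F_k(\pi)=L(\pi)+\Theta(k,\pi)$ and $|L(\pi)|\ge\underline c|\gamma(\pi)-k|$. Let $\gamma(\pi)\to k$ with $\gamma(\pi)\ne k$. Then $F_k(\pi)/L(\pi)\to1$, so $\kappa(k)=1$ and $\Theta(k,\cdot)\equiv0$.

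(3) If there are two pivots, then $c$ and $c\gamma$ both extend linearly, so $\mathcal K=\mathbb R$. By part (2), $F_g=c\gamma-gc$ on $\Pi$. Since $\Pi$ spans $\mathbb B$, the score is affine. Conversely, if $F_g=L_0-gL_1$, then $c=L_1$ and $c\gamma=L_0$ on $\Pi$, so $\mathcal K=\mathbb R$. ∎

**Proof of Theorem 4.1.** The summands are bounded, which gives the variances. Using $\nu=\alpha c$ and conditioning on $Z$, we obtain

$$\chi=\mathbb E_P[\alpha c\gamma],\qquad \Psi=\mathbb E_P[\alpha c\hat\gamma+\hat\alpha F_{\hat\gamma}(\pi_Z)],\qquad \mathbb E\hat\chi_{\rm piv}=\mathbb E_P[\alpha ck+\hat\alpha c(\gamma-k)].$$

Subtraction gives (3) and (4). The bounds follow from the Cauchy–Schwarz inequality and the bound on $\Theta$. ∎

## D Proofs of Theorem 6.1 and Propositions 6.1 and 6.2

The three cases are exclusive and exhaustive by Proposition 4.1(3). In case (I), the last term of (3) vanishes by Proposition 4.1(2). All the upper bounds now follow from Theorem 4.1 and Chebyshev's inequality. It remains to bound the risk below by each term of the rate separately.

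Fix $Q=\hat Q$, and describe $P$ by its slices $f_z=p(z)\pi_z\in\mathcal C$. In all our constructions $p$ is bounded above and away from zero. Thus $\nu=\hat\nu/p$, and

$$\gamma(z)=\gamma(f_z),\qquad \alpha(z)=\frac{\hat\nu(z)}{c(f_z)},\qquad \chi=\int\hat\nu\,\gamma(f_z). \tag{7}$$

To *interleave* slices $f_0,\dots,f_J$ with weights $t_j$, we use the slice $f_{j_n(z),z}$ at $z$ and divide by the total mass. We do this only when $\bar f=\sum_jt_jf_j$ has total mass one. By Lemma A.2, the normalizing constants tend to one and the laws converge weakly to $\bar f$. Normalization leaves $\gamma$ unchanged and multiplies $\alpha$ by a factor tending to one. It therefore affects none of the limits below. If the limiting nuisance errors are strictly below the tolerances, the laws lie in $\mathcal U$ for large $n$.

### D.1 The parametric term

Fix an integer $K>2/(1-\xi)$. For $j=1,\dots,K$, let $a_j=j\eta N^{-1/2}$ and $f_z=\hat\pi_z+a_j\operatorname{sgn}(\hat\nu)\zeta_z$. By Lemma B.1, both nuisances move by $O(a_j)$, so these laws lie in $\mathcal U$. Their targets are

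$$\chi(\hat P,\hat Q)+a_j\int|\hat\nu|+O(a_j^2).$$

For small $\eta$, these values are at least $\Delta=\frac12\eta N^{-1/2}\int|\hat\nu|$ apart.

Each law has chi-square divergence $O(a_j^2)$ from $\hat P$. The law of the full data is therefore within total variation $\frac12(e^{C\eta^2}-1)^{1/2}\le(1-\xi)/2$ of its law at the anchor. A risk below $\Delta/2$ would produce $K$ disjoint events, each of anchor probability at least $(1-\xi)/2$. This is impossible, so the risk is $\gtrsim N^{-1/2}$.

These laws have $p\equiv1$, so the bound also holds in the no-shift model.

### D.2 The product term when $\epsilon_\gamma\le\epsilon_\alpha$

This step uses the two-step perturbation of JS. Let $S$ be a Borel set with $\int_S|\hat\nu|>0$, and let $\zeta^0_z$ be a bounded Borel map with

$$F_{\hat\gamma}(\zeta^0)=0,\qquad -F'_{\hat\gamma}(\zeta^0)=\hat c\qquad\text{on }S. \tag{8}$$

Here we take $S=\mathcal Z$ and $\zeta^0=\hat\pi$. Appendix E uses a second choice.

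Put $a=\eta\epsilon_\alpha$ and $b=\eta^2\epsilon_\gamma$, so that $b\le\eta a$. Off $S$, keep the anchor. On $S$, interleave with equal weights the slices

$$f_\pm=\hat\pi\pm a\zeta^0\pm\theta b\operatorname{sgn}(\hat\nu)\zeta .$$

The weak limit is $\hat P$ for every $\theta\in[0,1]$. By (8), the slice $\hat\pi\pm a\zeta^0$ has root $\hat\gamma$ and slope $(1\pm a)\hat c$. Lemma B.1 then gives

$$\gamma(f_\pm)=\hat\gamma\pm\frac{\theta b\operatorname{sgn}(\hat\nu)}{1\pm a}+O(b^2),\qquad c(f_\pm)=\hat c+O(a).$$

The errors in $\gamma$ and $\alpha$ are $O(b)$ and $O(a)$, so the laws lie in $\mathcal U$. By (7), the limiting targets are continuous in $\theta$, and

$$\chi_1-\chi_0=-\frac{ab}{1-a^2}\int_S|\hat\nu|+O(b^2).$$

Since $b\le\eta a$, Lemma A.1(b) gives a risk $\gtrsim\epsilon_\gamma\epsilon_\alpha$.

### D.3 Sparse alternatives

Let $\pi_0(z)=\hat\pi_z$, and let $\pi_1(z),\dots,\pi_J(z)$ be Borel maps into $\Pi$. Denote their roots and slopes by $\gamma_j(z)$ and $c_j(z)$. Choose constants $u_1,\dots,u_J>0$ with

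$$\sum_{j\ge1}u_j=1,\qquad \sum_{j\ge1}u_j\Big(\int\frac{\hat c}{c_j}-1\Big)=0. \tag{9}$$

If every $c_j$ equals $\hat c$, equal weights will do. Otherwise, Assumption 5.2 lets us append two densities for which the bracket in (9) has opposite signs. We give all densities weight one, increase one of the two new weights until the second equation holds, and normalize. The vectors $x$ and $y$ below are zero in the appended coordinates.

Put $\beta=\eta\epsilon_\gamma^2$ and $w^0=(1-\beta,\beta u_1,\dots,\beta u_J)$. Let $x(z),y(z)\in\mathbb R^{J+1}$ be bounded and Borel, with $\sum_{j\ge0}y_j=0$. For $0\le\lambda\le\eta\beta$, define

$$w=w^0+\lambda x,\qquad t=w^0+\lambda y,\qquad f_j=\frac{w_j}{t_j}\,\frac{\hat c}{c_j}\,\pi_j\quad(0\le j\le J).$$

For small $\eta$, both $w_j/w_j^0$ and $t_j/w_j^0$ lie in $[1/2,2]$. We interleave the $f_j$ with weights $t_j$. Their average is

$$\bar f=\hat c\sum_{j\ge0}w_j\frac{\pi_j}{c_j}. \tag{10}$$

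By (9), it has total mass one when $\lambda=0$. If $\sum_jx_j\pi_j/c_j=0$, it does not depend on $\lambda$. This condition holds in each of the three constructions below.

By (7), the slice $f_j$ has nuisances $\gamma_j$ and $\hat\alpha t_j/w_j$. Lemma A.2 therefore gives

$$\lim_n\|\gamma-\hat\gamma\|^2_{P_Z,2}\le C\beta,\qquad \lim_n\|\alpha-\hat\alpha\|_{P_Z,2}^2\le C\lambda^2\sum_{j\ge0}\frac{\|x_j-y_j\|_\infty^2}{w^0_j}. \tag{11}$$

The constraint on $\gamma$ thus always holds for small $\eta$. The limiting target is $\int\hat\nu\sum_jt_j\gamma_j$, which is affine in $\lambda$. Whenever the second bound in (11) is below $\epsilon_\alpha^2$, we apply Lemma A.1(b) with $\theta\lambda$ in place of $\lambda$ and obtain

$$\mathfrak M_{N,\xi}(\mathcal U)\ge\frac{1-\xi}2\,\lambda\,\Big|\int\hat\nu\sum_{j\ge0}y_j\gamma_j\Big|. \tag{12}$$

**The product term when $\epsilon_\alpha\le\epsilon_\gamma$.** Take $\pi_1,\pi_2$ with different roots, and set

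$$x=0,\qquad y=\operatorname{sgn}\{\hat\nu(\gamma_1-\gamma_2)\}\,(0,1,-1),\qquad \lambda=\eta^2\epsilon_\gamma\epsilon_\alpha\le\eta\beta .$$

The second bound in (11) is at most $C\lambda^2/\beta=C\eta^3\epsilon_\alpha^2$. By (12), the risk is $\gtrsim\epsilon_\gamma\epsilon_\alpha$. This holds for every score.

**The extra term in case (III).** Take the certificate of Lemma B.2, and set

$$x=y=\operatorname{sgn}(\hat\nu)\,(0,\tau),\qquad \lambda=\eta\beta .$$

The second bound in (11) is zero, and the integral in (12) equals $\int|\hat\nu|$. The risk is $\gtrsim\epsilon_\gamma^2$.

**The extra term in case (II).** Take the certificate of Lemma B.2, put $s=\operatorname{sgn}\{\hat\nu(k-\hat\gamma)\}$, and set

$$x=s\,(0,\tau),\qquad y=s\,(-1,\tau),\qquad \lambda=\eta^2\min\{\epsilon_\gamma^2,\epsilon_\alpha\}.$$

The vectors $x$ and $y$ differ only in coordinate $0$, where $w_0^0\ge1/2$. The second bound in (11) is therefore at most $C\lambda^2\le C\eta^4\epsilon_\alpha^2$. The integral in (12) equals $\int|\hat\nu(k-\hat\gamma)|>0$. The risk is $\gtrsim\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$.

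This completes the proof of Theorem 6.1. ∎

### D.4 Proof of Proposition 6.1

Choose a bounded $s$ with $\int s=0$ and $\int s\hat\nu(\hat\gamma-k)>0$. Use Section D.3 with $\epsilon_\gamma=\epsilon$, the certificate for $\mathcal K=\{k\}$, and $x=y=s\,(-1,\tau)$.

The average (10) now changes by $-\lambda s\hat\pi$. Its total mass is still one, because $\int s=0$. Since $x=y$, the bounds (11) show that the laws lie in $\mathcal U(\epsilon,\epsilon_\alpha)$ for large $n$.

By (3), the bias of DML converges to $\int\hat\nu\sum_{j\ge1}t_j\Theta(\hat\gamma,\pi_j)/c_j$. Lemma B.2 gives $\sum_j\tau_j\Theta(\hat\gamma,\pi_j)/c_j=\hat\gamma-k$. The limiting bias is thus affine in $\lambda$, with slope $\int s\hat\nu(\hat\gamma-k)>0$. For one of $\lambda=0$ and $\lambda=\eta\beta$, its absolute value is $\gtrsim\epsilon^2$. This proves the first claim.

Fix that value of $\lambda$, and let $\bar P$ be the weak limit. Its slices lie in $\mathcal C$ and are within $C\eta\epsilon^2$ of $\hat\pi_z$. Hence $(\bar P,\hat Q)\in\mathcal U(\epsilon^2,\epsilon^2)$, and $|\Psi-\chi|=O(\epsilon^4)$ at this pair. Since $\Psi$ is continuous under weak convergence,

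$$\big|\lim_n\chi(P_n,\hat Q)-\chi(\bar P,\hat Q)\big|\gtrsim\epsilon^2$$

for small $\epsilon$. Apply Lemma A.1(a) with $K=2$ to $(P_n,\hat Q)$ and the constant sequence $(\bar P,\hat Q)$. ∎

### D.5 Proof of Proposition 6.2

Proposition 4.1, Lemma B.1(a) and Lemma B.2 apply at each $z$. The identities (3) and (4) are unchanged, which gives the upper bounds. Sections D.1–D.3 already allow all objects to depend on $z$, so it remains to choose them measurably.

The root is jointly Borel in $(z,\pi)$, since its graph is Borel. So is the slope, as a limit of difference quotients. By the selection theorem, choose $\pi^*_z$ whose root is a fixed positive distance or more from $\hat\gamma(z)$. This gives $\zeta_z$ as in Lemma B.1(c). It also gives the pair $\pi_1=\pi^*$, $\pi_2=\hat\pi$ for the product term. The hypothesis on $c_z$ gives (9).

For fixed $J$ and a fixed bound on $\max_j|\tau_j|$, the certificate equations define a Borel set of tuples $(z,\pi_1,\dots,\pi_J,\tau)$. In the one-pivot case we use the conditions $\sum_j\tau_j=1$ and $\sum_j\tau_j\gamma_j\ne\hat\gamma(z)$. By Lemma B.2, countably many such sets have projections covering the relevant non-null subset of $\{\hat\nu\ne0\}$. One projection therefore meets $\{\hat\nu\ne0\}$ in positive measure. Select certificates there, and set $\pi_j=\hat\pi$ and $x=y=0$ elsewhere. The integral in (12) remains positive, which gives the lower bounds. ∎

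## E Proof of Theorem 6.2

The upper bounds follow from (3). In part (b), note that $\alpha=\hat\alpha$ throughout the model if $T=0$, and that $\Theta\equiv0$ if the score is affine. The parametric lower bound was proved in Section D.1.

### E.1 The product term for a general functional

The operator $T$ is bounded and weak\*-continuous on $L^\infty(\mu)$. If $T\ne0$, one of two cases holds.

- *$T$ is not compact.* Take a sequence in the unit ball whose images have no $L^2$-convergent subsequence. Pass to a weak\*-convergent subsequence, subtract its limit, center each term, and rescale. Since $T1=0$, we obtain a weak\*-null sequence $s_n$ with $\|s_n\|_\infty\le1$, $\int s_n=0$ and $\|Ts_n\|_2\ge\delta>0$.
- *$T$ is compact.* Then $\|T\sigma_n\|_2\to0$. Since $T1=0$, there is a bounded mean-zero $s_*$ with $u_*:=Ts_*\ne0$.

Let $s$ have mean zero with $p=1+s\in[1/4,2]$, and let $v$ be small in supremum norm. Consider the law with slices

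$$f_z=p(z)\hat\pi_z+v(z)\zeta_z,\qquad Q=P_Z. \tag{13}$$

Its conditional densities are $\hat\pi+(v/p)\zeta$. By Lemma B.1 and (5),

$$\gamma=\hat\gamma+\frac vp+O(v^2),\qquad |\alpha-\hat\alpha|\le C|Ts|+O(|v|). \tag{14}$$

Write $\chi(s,v)=\int(\hat\nu p+Ts)\gamma$ for its target. Then

$$\chi(s,v)-\chi(s,0)=\int\hat\nu v+\int\frac{v\,Ts}{p}+O(\|v\|_\infty^2). \tag{15}$$

If the score is affine with constant slope, all three $O(\cdot)$ terms in (14) and (15) vanish.

Put $a=\eta\epsilon_\alpha$ and $b=\eta^2\epsilon_\gamma$.

If $T$ is not compact, take $s=as_n$ and $v=\theta b\,Ts_n$. The weak limit is $\hat P$. The first integral in (15) tends to zero, and the second is at least $\theta ab\delta^2/2$.

If $T$ is compact, take $s=as_*+\sigma_n/2$ and $v=\theta b\sigma_nu_*$. The weak limit has slices $(1+as_*)\hat\pi$ for every $\theta$, and $Ts\to au_*$ in $L^2$. The first integral in (15) tends to zero. By Lemma A.2, the second tends to

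$$-\frac{\theta ab}{2}\int\frac{u_*^2}{(1+as_*)^2-1/4}.$$

In both cases, the limiting errors in $\gamma$ and $\alpha$ are $O(b)$ and $O(a+b)$. The latter is $O(a)$ for an affine score with constant slope. The targets are uniformly bounded and equi-Lipschitz in $\theta$. By the Arzelà–Ascoli theorem, they converge along a subsequence to a continuous function $\chi_\theta$.

If $\epsilon_\gamma\le\epsilon_\alpha$, then $b\le\eta a$. The laws lie in $\mathcal U$ for large $n$, and $|\chi_1-\chi_0|\gtrsim ab$. For an affine score with constant slope, both conclusions hold for all $\epsilon_\gamma,\epsilon_\alpha$. Lemma A.1(b) now proves part (a) and the affine case of part (b).

### E.2 Non-affine scores with constant slope

If $c$ is constant and one pivot exists, then every real number is a pivot. A non-affine score with constant slope therefore has no pivot.

The construction for case (III) in Section D.3 has $w=t$ and $c_j=\hat c$, so $p\equiv1$. Its laws thus belong to the no-shift model, and the risk is $\gtrsim\epsilon_\gamma^2$. This dominates the product term when $\epsilon_\alpha\le\epsilon_\gamma$. When $T\ne0$, part (a) covers the other ordering. This proves part (b).

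### E.3 Rich scores

Let $\Phi_g=(\mathbf 1,F_g,F_g'):\mathbb B\to\mathbb R^3$. For each $g_0\in I$, richness gives a three-dimensional subspace on which $\Phi_{g_0}$ is invertible. For $g$ near $g_0$, the restriction of $\Phi_g$ to that subspace has a bounded inverse $\Phi_g^{-1}$ that is continuous in $g$.

**Lemma E.1.** *Let the score be rich and let $\pi_0\in\Pi$. There are finitely many $\pi_j\in\Pi$ with $c(\pi_j)=c(\pi_0)$, and reals $\tau_j$, such that $\sum_j\tau_j\pi_j=0$ and $\sum_j\tau_j\gamma(\pi_j)\ne0$.*

*Proof.* Put $c_*=c(\pi_0)$ and $g_0=\gamma(\pi_0)$. If the claim fails, some linear functional $L$ on $\mathbb B$, not assumed continuous, equals $\gamma$ on $\{\pi\in\Pi:c(\pi)=c_*\}$.

Let $A_g=\{f:\Phi_gf=(1,0,-c_*)\}$. The point $\pi_0+\Phi_g^{-1}\{(1,0,-c_*)-\Phi_g\pi_0\}$ lies in $A_g$ and tends to $\pi_0$ as $g\to g_0$. So $A_g$ meets $\Pi$ for all $g$ in an open interval around $g_0$. We have $L=g$ on the relatively open set $A_g\cap\Pi$, and hence on all of $A_g$. It follows that

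$$L=\kappa_0(g)\mathbf 1+\kappa_1(g)F_g+\kappa_2(g)F'_g,\qquad \kappa_0(g)-c_*\kappa_2(g)=g .$$

The coefficients are those of $L\circ\Phi_g^{-1}$, so they are continuous. Also $L\in\mathbb B^*$. Let $V=\operatorname{span}\{\mathbf 1,L\}$.

If $\kappa_2$ is nonzero somewhere, then $F'_g=-(\kappa_1/\kappa_2)F_g$ modulo $V$ on a subinterval. The $F_g$ on that subinterval are all multiples of one element modulo $V$. Together with $\mathbf 1$, they span at most three dimensions.

If $\kappa_2\equiv0$, then $L-g\mathbf 1=\kappa_1(g)F_g$. The left side vanishes for at most one $g$, and $F_g\in V$ for all the others.

Both cases contradict richness. ∎

For each $J$, consider the tuples $(z,\pi_1,\dots,\pi_J,\tau)$ satisfying

$$c(\pi_j)=\hat c(z),\qquad |\tau_j|\le1,\qquad\sum_j\tau_j\pi_j=0,\qquad \hat\nu(z)\sum_j\tau_j\gamma(\pi_j)>0 .$$

They form a Borel set. By Lemma E.1, the projections of these sets cover $\{\hat\nu\ne0\}$. For some $J$ we can therefore select such tuples in a Borel way on a set of positive measure. Elsewhere, put $\pi_j=\hat\pi$ and $\tau=0$.

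Applying $\mathbf 1$ to $\sum_j\tau_j\pi_j=0$ shows that $\sum_j\tau_j=0$. Use Section D.3 with $x=y=(0,\tau(z))$ and $\lambda=\eta\beta$. The resulting laws have $p\equiv1$ and $\alpha=\hat\alpha$, and (12) gives a risk $\gtrsim\epsilon_\gamma^2$.

It remains to obtain the product term when $\epsilon_\gamma\le\epsilon_\alpha$. Countably many of the neighborhoods on which $\Phi_g^{-1}$ is defined and bounded cover $I$. For one of them, say $I'$, the set $S=\{\hat\nu\ne0,\ \hat\gamma\in I'\}$ has positive measure. On $S$, put $\zeta^0=\Phi_{\hat\gamma}^{-1}(0,0,-\hat c)$. This satisfies (8) and $\mathbf 1(\zeta^0)=0$. Section D.2 then gives the product term with $p\equiv1$, which proves part (c). ∎

## F Proof of Theorem 6.3

For least squares, $c\equiv1$ and $\Theta\equiv0$. Put $u=p(\alpha-\hat\alpha)$ and $v=p(\gamma-\hat\gamma)$. By (3),

$$\chi=\Psi+\int\frac{uv}p,\qquad \|\alpha-\hat\alpha\|^2_{P_Z,2}=\int\frac{u^2}p,\qquad \|\gamma-\hat\gamma\|_{P_Z,2}^2=\int\frac{v^2}p. \tag{16}$$

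The slices (13) realize any mean-zero $s$ with $|s|\le r$ and any sufficiently small $v$. In the no-shift model, $u=Ts$. In the shift model with $Q=\hat Q$, the same holds if we define $Ts=-\hat\nu s$. In that case $s_n=\sigma_n$ has the properties listed in the non-compact case of Section E.1.

**Part (a).** The upper bound follows from (16) and the Cauchy–Schwarz and Chebyshev inequalities.

For the lower bound, choose $a_n\in(0,\sqrt2\,\epsilon_\alpha/\delta]$ with

$$a_n^2\int\frac{(Ts_n)^2}{1+a_ns_n}=\epsilon_\alpha^2 .$$

This is possible by continuity, and $a_n\le r$ when $\epsilon_0$ is small. Take $s=a_ns_n$ and $v=\pm(\epsilon_\gamma/\epsilon_\alpha)Ts$. Then $\|v\|_\infty\le C\epsilon_\gamma$, so the laws belong to the model. By (16), both constraints in (2) hold with equality, and $\chi=\Psi\pm\epsilon_\gamma\epsilon_\alpha$.

Both sequences converge weakly to the anchor, so $\Psi$ has the same limit along them. Lemma A.1(a) with $K=2$ gives the bound $\epsilon_\gamma\epsilon_\alpha$.

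**Part (b), bias of DML.** Repeat the preceding construction with the fixed function $s_*/\|s_*\|_\infty$ in place of $s_n$. It gives a law in $\mathcal U_r$ with $|\Psi-\chi|=\epsilon_\gamma\epsilon_\alpha$. By (16), this is the largest possible value.

**Part (b), lower bound.** For small $a>0$, put $q=1+as_*$ and $r_a=r-a\|s_*\|_\infty$. Take $s=as_*+r_a\sigma_n$ and $v=\pm b\sigma_nu_*$, so that $|s|\le r$. Both sequences have the weak limit with slices $q\hat\pi$, and $u\to au_*$ in $L^2$.

By Lemma A.2, the three integrals in (16) converge to $\mp abB$, $a^2A$ and $b^2A$, where

$$A=\int\frac{q\,u_*^2}{q^2-r_a^2},\qquad B=\int\frac{r_a\,u_*^2}{q^2-r_a^2}\ \ge\ \frac{r_a}{1+a\|s_*\|_\infty}\,A .$$

Choose $a=O(\epsilon_\alpha)$ with $a^2A=(1-\epsilon_\alpha)\epsilon_\alpha^2$, and put $b=a\epsilon_\gamma/\epsilon_\alpha$. The laws then lie in $\mathcal U_r$ for large $n$. For every $N$, Lemma A.1(a) bounds the risk below by

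$$abB=(1-\epsilon_\alpha)\frac BA\,\epsilon_\gamma\epsilon_\alpha\ge(r-C\epsilon_\alpha)\,\epsilon_\gamma\epsilon_\alpha .$$

**Part (b), upper bound.** We add a second-order correction of the kind introduced by Robins et al. (2008). Fix $\delta'>0$. By compactness, $\{Ts:\|s\|_\infty\le1\}$ has a finite $\delta'$-net in $L^2(\mu)$ consisting of bounded functions. Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of the span of this net. Since $u=Ts=Tp$,

$$\int u\varphi_i=\mathbb E_P[m(Z,\varphi_i)-\hat\nu(Z)\varphi_i(Z)],\qquad \int v\varphi_i=\mathbb E_P[\varphi_i(Z)\{Y-\hat\gamma(Z)\}].$$

Both are means of known bounded functions. Let $\hat u_i$ and $\hat v_i$ be the corresponding sample means.

As $N\to\infty$, the estimator $\hat\chi_{\rm DML}+\sum_i\hat u_i\hat v_i$ converges in probability, uniformly over $\mathcal U_r$, to a value within $\delta'\|v\|_2\le C\delta'$ of $\Psi+\int uv$. By (16),

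$$\Big|\Psi+\int uv-\chi\Big|=\big|\mathbb E_P[(p-1)(\alpha-\hat\alpha)(\gamma-\hat\gamma)]\big|\le r\,\epsilon_\gamma\epsilon_\alpha .$$

The risk is nonincreasing in $N$, so its limit exists and is at most $r\epsilon_\gamma\epsilon_\alpha+C\delta'$. Let $\delta'\to0$. ∎

## G Proof of Theorem 3.1

Take $\Pi$ to be the Bernoulli laws with mean in $I=(b,1-b)$, and take $\mu=\hat P_Z$. Assumptions 4.1, 4.2, 5.1 and 5.3 hold, and $T\ne0$. Since $c\gamma\equiv1$, the point $k=0$ is a pivot with $\phi\equiv1$. Theorem 4.1 gives the upper bound.

Section D.1 gives the term $N^{-1/2}$, and Theorem 6.2(a) gives the product term when $\epsilon_\gamma\le\epsilon_\alpha$. For the other ordering, $\epsilon_\gamma\epsilon_\alpha\le\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$. It therefore suffices to prove the lower bound $\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$.

Choose a set $S$ of values of $X$ such that

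$$R=\int_S\big(\hat\gamma_1/\hat e_1^2-\hat\gamma_0/\hat e_0^2\big)\,d\hat P_X\ne0 .$$

Construct the signs $\sigma_n$ from $X$ alone, and let $a^2=\eta\min\{\epsilon_\gamma^2,\epsilon_\alpha\}$. Keep the law of $X$ fixed, put $\Delta_d=(2d-1)\theta a\sigma_n1_S$, and set

$$e_d=\hat e_d+\Delta_d,\qquad P(D=d,Y=1\mid X)=\hat\gamma_d(\hat e_d+2\Delta_d).$$

The joint density is affine in $\sigma_n$, so the weak limit is $\hat P$ for every $\theta$. Direct calculation gives

$$\gamma_d=\hat\gamma_d\Big(1+\frac{\Delta_d}{e_d}\Big),\qquad \alpha(d,\cdot)=\hat\alpha(d,\cdot)\Big(1-\frac{\Delta_d^2}{e_d^2}\Big).$$

The two errors are $O(a)$ and $O(a^2)$, so the laws lie in $\mathcal U$.

On $S$, the average of $\Delta_d/e_d$ over the two signs is $-\theta^2a^2/(\hat e_d^2-\theta^2a^2)$. By Lemma A.2, the limiting targets are continuous in $\theta$, and $\chi_1-\chi_0=-a^2R+O(a^4)$. Lemma A.1(b) gives the lower bound.

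Finally, take $\Delta_d=(2d-1)\eta\epsilon_\gamma1_S$, $e_d=\hat e_d+\Delta_d$ and $\gamma_d=\hat\gamma_de_d/\hat e_d$. This law has $\alpha=\hat\alpha$ and lies in $\mathcal U$. For the Poisson score, $\Theta(\hat\gamma,\pi)=(\gamma-\hat\gamma)^2/(\gamma\hat\gamma)$. By (3), the bias of DML at this law is

$$\mathbb E_P\big[\nu(\gamma-\hat\gamma)^2/\hat\gamma\big]=\eta^2\epsilon_\gamma^2R .\qquad∎$$
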